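# THE COST OF FINITELY MANY CORRECTIVE ACTIONS IN BANG-BANG STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear system with Brownian noise is observed $n$ times and run open loop in between. The controls lie in a polytope and have a convex piecewise linear cost. We assume that the system is controllable, that the noise acts in every direction in which the control acts, that the state costs are convex with bounded continuous Hessians, and that the terminal cost is strongly convex. It is shown that the loss relative to continuous feedback is of exact order $1/n$ for the best fixed observation times, and of exact order $1/n^2$ when each observation determines the time of the next. Both leading constants are identified, the second by duality. Permanent observation with $n$ changes of the control improves the second constant only by a universal factor. The same limits hold for nonlinear systems with smooth bounded data and nondegenerate additive noise, under a transversality condition.

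## 1. INTRODUCTION

An optimal feedback law for a diffusion requires that the state be measured, and the control revised, at every instant. An actual controller does this a limited number of times. One would like to know what the limitation costs and when the measurements should be made.

### A. Control in n Stages

Van Slyke and Wets [14] proposed to treat stochastic control as a convex program with finitely many stages. They mention two ways of placing the stages: at prescribed times, or at times selected by the system as it runs. They regard the restriction to finitely many stages as mild, but they do not estimate its cost or compare the two ways. We do both for problems whose maximum principle selects among finitely many actions.

### B. Earlier Work

For prescribed times, Krylov [9] and Jakobsen, Picarelli and Reisinger [8] bound the loss for very general controlled diffusions. Zhong [16] finds its leading term for finite-state jump processes.

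For selected times, dynamic programming equations are given by Anderson and Friedman [1] and by Reisinger and Tam [12]. Engineers call such schemes self-triggered [7]. Bayraktar and Kravitz [3] prove convergence as $n\to\infty$ in a detection problem and examine the rate numerically.

The quadratic theory suggests that timing matters little. In the linear-quadratic Gaussian problem the best measurement schedule can be fixed in advance [10]. In the quadratic example of Åström and Bernhardsson [2], even permanent observation gains only a constant factor.

We borrow three ideas. Steps that shrink near a surface of discontinuity are used in the simulation of stochastic equations [11], [15]. The reduction of a small-cost problem to a Brownian one with frozen coefficients is used, for instance, by Cai, Rosenbaum and Tankov [4]. The cube-root law for a small switching cost under permanent observation goes back to Dixit [5]. To our knowledge, the order $n^{-2}$ for selected observation times and its exact constant are new.

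### C. The Results

Under the assumptions (3) below, the least loss has the following leading term.

| Corrections | Leading term |
|---|---|
| $n$ observations at the best fixed times | $\frac1{4n}\big(\int_0^T\sqrt{\Lambda'(t)}\,dt\big)^2$ |
| $n$ observations, each timed at the previous one | $4\kappa^3\Gamma^3/(27n^2)$ |
| permanent observation, $n$ changes of control | $\Gamma^3/(24n^2)$ |

Here $\Lambda$ and $\Gamma$ are determined by the local time of the optimal trajectory on the switching surfaces, and the first line requires $\Lambda$ to be absolutely continuous. The number $\kappa$ is universal. It is defined by a scalar recursion, and we have no closed form for it.

For the linear problems of the abstract, we prove that all these assumptions hold and that the constants are positive. State constraints and control of the noise intensity are not treated.

Section 2 states the theorem, settles the case of fixed times, and gives an explicit rule with loss $O(n^{-2})$. Section 3 studies the scalar problem. Section 4 develops the duality and the applications.

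## 2. THE n-STAGE PROBLEM

### A. The Problem

Our *standard form* is

$$\text{(1)}\qquad\begin{aligned}&\text{Find}\quad \inf J(u)=E\Big[\int_0^T\Big(f(X_t)+\sum_a u^a_tc_a(X_t)\Big)dt+q(X_T)\Big]\\&\text{subject to}\quad dX_t=\Big[b(X_t)+\sigma\sum_a u_t^a\beta_a(X_t)\Big]dt+\sigma\,dW_t,\quad X_0=x_0,\end{aligned}$$

where

- $u_t$ is a probability vector on a finite set of at least two *actions* $a$;
- $\sigma$ is a constant $m\times d$ matrix of rank $d$;
- $b$ is Lipschitz, and the $\beta_a$ are bounded and Lipschitz;
- $f,c_a,q$ are continuous with polynomial growth.

We place all controls on one space. Let $W^0$ be a Brownian motion under $P^0$, with augmented filtration $(\mathcal F_t)$, and let $dX=b(X)dt+\sigma dW^0$. Then $X$ generates the same filtration. For a progressive control $u$, let $P^u$ be the Girsanov measure under which $W=W^0-\int\sum_a u^a\beta_a\,dt$ is a Brownian motion.

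(2) **Definition:** A *self-timed strategy* is a control $u$ with stopping times $0=\tau_0\le\tau_1\le\cdots$ such that $\tau_{i+1}$ and the restriction of $u$ to $[\tau_i,\tau_{i+1})$ are $\mathcal F_{\tau_i}$-measurable, and such that $N=\#\{i\ge1:\tau_i<T\}$ is finite. It is a *fixed-time strategy* if the $\tau_i$ are constants. A *monitored strategy* is a right-continuous, piecewise constant adapted control. In that case the $\tau_i$ are its jump times and $N$ is their number.

The lower bounds will thus allow an observation to reveal the whole past. The self-timed strategies that we construct use only the states $X_{\tau_i}$, and hold a single action between observations.

Write $\langle x\rangle=1+|x|$. The letter $C$ denotes constants that do not depend on the control.

(3) **Assumptions:** There are continuous functions $V,z,\zeta_a$ on $[0,T]\times\mathbb R^m$ with the properties below, where
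$$\varphi_a=c_a+\beta_a\cdot z,\qquad \Phi=\min_a\varphi_a,\qquad G_a=\varphi_a-\Phi .$$

(i) $V$ and $z$ have polynomial growth, $V(T,\cdot)=q$, and $dV(t,X_t)=-(f+\Phi)dt+z\cdot dW^0$.

(ii) $d\varphi_a(t,X_t)=\mu_a(t)\,dt+\zeta_a(t,X_t)\cdot dW^0$, with $|\varphi_a|+|\mu_a|\le C\langle X_t\rangle$ and $|\zeta_a|\le C$.

(iii) There is $\eta>0$ such that, wherever two actions have $G_a\le\eta$, their vectors $\zeta_a$ are at least $\eta$ apart, and wherever three do, their vectors form a triangle of area at least $\eta$.

Condition (i) is the dynamic programming equation, and (iii) is transversality. They are verified for linear problems in (26).

Define the *loss* $\mathcal R(u)=J(u)-V(0,x_0)$. By (i),

$$\text{(4)}\qquad \mathcal R(u)=E^u\int_0^T\sum_a u^a_tG_a(t,X_t)\,dt .$$

Rank the actions by $\varphi_a$, breaking ties by index. Let $a^*_t$ be the first. By (4) it is an optimal control, and we denote its measure by $P^*$. If $a,b$ are the first two actions, put
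$$g_t=\varphi_b-\varphi_a\ge0,\qquad\gamma_t=|\zeta_b-\zeta_a| .$$
Define $L$, with $L_0=0$, by

$$\text{(5)}\qquad d\Phi=\sum_a 1\{a_t^*=a\}\,d\varphi_a-\tfrac12\,dL .$$

We show in (11) that $L$ is nondecreasing and grows only where $g=0$. Let

$$\text{(6)}\qquad \Lambda(t)=E^*L_t,\qquad K_t=\int_0^t\gamma^{-2/3}dL,\qquad \Gamma=\sup_\lambda E^*\int_0^T\lambda_t^{2/3}\,dK_t ,$$

where $\lambda$ ranges over the nonnegative $P^*$-martingales with $\lambda_0=1$. In particular $\Gamma\ge E^*K_T$.

Let $\mathcal R_n^{\rm fix},\mathcal R_n^{\rm self},\mathcal R_n^{\rm mon}$ be the infima of the loss over the three classes in (2), subject to $N\le n$ almost surely.

(7) **THEOREM:** There is a universal constant $\kappa$, with $(9\pi/8)^{1/3}\le\kappa<\infty$, such that under (3) the number $\Gamma$ is finite and:

a) If $\Lambda$ is absolutely continuous, then $n\mathcal R_n^{\rm fix}\to\frac14\big(\int_0^T\sqrt{\Lambda'}\,dt\big)^2$.

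b) $n^2\mathcal R_n^{\rm self}\to\frac4{27}\kappa^3\Gamma^3$.

c) $n^2\mathcal R_n^{\rm mon}\to\frac1{24}\Gamma^3$.

d) If $N$ is unrestricted and each observation is charged $\delta^3$, then the infimum of $\mathcal R(u)+\delta^3E^uN$ over self-timed strategies is $(\kappa E^*K_T+o(1))\,\delta^2$ as $\delta\to0$.

Thus, when $\Gamma>0$, the ratio $\mathcal R_n^{\rm self}/\mathcal R_n^{\rm mon}$ tends to $32\kappa^3/9\ge4\pi$, whatever the system.

### B. The Switching Set

We use the following facts about a continuous semimartingale $Y$ [13, Ch. VI]. Its local times $L^y_t$ satisfy Tanaka's formula and the occupation formula. They have a version that is continuous in $t$ and right-continuous with left limits in $y$, and $L^y-L^{y-}=2\int1\{Y=y\}dY$. In particular, if $Y\ge0$, then $1\{Y=0\}dY=\frac12dL^0\ge0$.

Let $\tau$ be a stopping time, and let $h$ be $\mathcal F_\tau$-measurable. Write $\|\cdot\|_j$ for the $L^j$ norm conditional on $\mathcal F_\tau$. With suprema over $\tau\le t\le(\tau+h)\wedge T$, put $\omega(\tau,h)=2\max_a\sup|\varphi_a(t)-\varphi_a(\tau)|$. Under every $P^u$, and under $P^0$, the usual moment inequalities give

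$$\text{(8)}\qquad \Big\|\sup_{t\ge\tau}\langle X_t\rangle\Big\|_j\le C_j\langle X_\tau\rangle,\qquad \big\|\omega(\tau,h)+\sup|X_t-X_\tau|\big\|_j\le C_j\langle X_\tau\rangle\sqrt h .$$

(9) **Lemma:** Under the same measures, for nonincreasing $\psi\ge0$,
$$\Big\|\int_\tau^T\psi(g_t)\,dt\Big\|_j\le C_j\langle X_\tau\rangle\int_0^\infty\psi .$$

*Proof:* By Minkowski's inequality it suffices to take $\psi=1_{[0,\varepsilon]}$. The case $\varepsilon>\eta$ is trivial. Otherwise, with $Y^{ab}=\varphi_b-\varphi_a$, assumption (iii) gives
$$1\{g\le\varepsilon\}\,dt\le\eta^{-2}\sum_{a<b}1\{|Y^{ab}|\le\varepsilon\}\,d[Y^{ab}].$$
By Tanaka's formula and (8), the local time of $Y^{ab}$ at any level over $[\tau,T]$ has norm at most $C_j\langle X_\tau\rangle$. Now apply the occupation formula. ∎

In particular, the set $\{t:g_t=0\}$ has Lebesgue measure zero.

(10) **Lemma:** If $\mathcal R(u)\to0$, then $E^u\int_0^T(1-u_t^{a_t^*})dt\to0$, and $dP^u/dP^*\to1$ in $L^2(P^*)$.

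*Proof:* The integrand of (4) is at least $g(1-u^{a^*})$. By (9), the first quantity is therefore at most $C\varepsilon+\mathcal R(u)/\varepsilon$ for every $\varepsilon>0$. The relative entropy of $P^u$ with respect to $P^*$ is at most a constant times this quantity. So the densities converge in $L^1$. They are bounded in $L^4$ because the $\beta_a$ are bounded. ∎

Hence we may replace $E^u$ by $E^*$, with error $o(1)$, on any family bounded in $L^2(P^*)$.

A *triple tie* is a point where at least three actions have $G_a=0$. Let $L^{ab}$ be the local time of $Y^{ab}$ at zero.

(11) **PROPOSITION:** $L$ is continuous and nondecreasing, has all moments, and is carried by $\{g=0\}$. Near a time at which exactly $a$ and $b$ are optimal, $dL=dL^{ab}$. The measure $dL$ does not charge triple ties, and $dL^{ab}$ does not charge triple ties that involve $a$ and $b$.

*Proof:* Apply Itô's formula to mollifications of the concave function $\min_a\varphi_a$. Since $g_t>0$ for almost every $t$, the first-order terms converge to the sum in (5). The second-order terms are nonincreasing, so $L$ is nondecreasing. Continuity and the moments follow from (5). Where $g>0$, the action $a^*$ is locally constant and $dL=0$. Near a double tie, $\Phi=\frac12(\varphi_a+\varphi_b-|Y^{ab}|)$, so $dL=dL^{ab}$.

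Fix a set $S$ of at least three actions and $a\in S$. Let $\rho$ be the Euclidean norm of $(Y^{ab})_{b\in S}$. Let $O$ be the open set of times at which $G_b<\eta$ for all $b\in S$. On $O$, the second largest eigenvalue of the diffusion matrix of $(Y^{ab})_{b\in S}$ is at least $1/C$, by (iii).

The second-order term in Itô's formula for $(\rho^2+\varepsilon^2)^{1/2}$ is therefore nonnegative everywhere, and at least $C^{-1}(\rho^2+\varepsilon^2)^{-1/2}$ on $O$. Its expected integral is bounded as $\varepsilon\to0$. Hence $\int_Odt/\rho<\infty$. Consequently
$$\varepsilon^{-1}\int_O1\{\rho<\varepsilon\}\,d[\rho]\le C\int_O1\{\rho<\varepsilon\}\frac{dt}{\rho}\to0,$$
and $1\{\rho=0\}d\rho=0$ on $O$.

Let $\Psi$ be a continuous semimartingale with $0\le\Psi\le\rho$. On $\{\rho=0\}$, both $d\Psi$ and $d(\rho-\Psi)$ are nonnegative. So $d\Psi=0$ on $O\cap\{\rho=0\}$. Take $\Psi=\varphi_a-\min_{b\in S}\varphi_b$, and then $\Psi=|Y^{ab}|$. On the Lebesgue-null set of times at which the optimal set is exactly $S$, their differentials are $\frac12dL$ and $dL^{ab}$. ∎

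Define random measures on $[0,T]\times[0,\infty)$ by
$$\int F\,d\nu_\delta=\frac1\delta\int_0^TF(t,g_t/\delta)\,dt,\qquad d\nu=2\gamma_t^{-2}\,dL_t\,dy .$$

(12) **PROPOSITION:** Let $F(t,y)$ be a random function that vanishes for $y>D$, is bounded by a constant times a power of $\sup\langle X\rangle$, and is continuous $\nu$-almost everywhere. Then $\int Fd\nu_\delta\to\int Fd\nu$ almost surely and in $L^2$, under $P^*$ or $P^0$.

*Proof:* By (8) and (9), it suffices to prove almost sure vague convergence. Near a time with $g>0$ it is clear.

Near a double tie, $g=|Y^{ab}|$, and $\gamma$ is continuous and at least $\eta$. There $Y^{ab}$ spends no time at zero, so its local time is continuous in the level at zero. The occupation formula gives the convergence.

Finally, let $O$ be a closed neighborhood of the set of times of triple ties, and let $\varepsilon\le\eta$. The same formula gives
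$$\limsup_{\delta\to0}\nu_\delta(O\times[0,D])\le 2D\eta^{-2}\sum_{a<b}\int_O1\{G_a,G_b\le\varepsilon\}\,dL^{ab}.$$
By (11), the right side tends to zero as $O$ shrinks and $\varepsilon\to0$. So does $\nu(O\times[0,D])$. ∎

### C. Fixed Times

(13) **PROPOSITION:** Part a) of (7) holds.

*Proof:* Consider a partition of $[0,T]$ with mesh $h$. Let $s^-\le s<s^+$ be the partition points around $s$. Expand $G_a(s)-G_a(s^-)$ by (5), and recall that $u_s$ is $\mathcal F_{s^-}$-measurable. This gives
$$\mathcal R(u)=E^u\!\int_0^T\sum_au^a_sG_a(s^-)\,ds+\frac12E^u\!\int_0^T(L_s-L_{s^-})\,ds+e,$$
$$|e|\le CE^u\!\int_0^T\!\!\int_{s^-}^s\langle X_r\rangle\,(1-u_s^{a_r^*})\,dr\,ds .$$
The first term is nonnegative. It vanishes if we hold the action $a^*_{s^-}$, and the loss is then $O(h)$. So we need only consider controls with $\mathcal R(u)\to0$ as $h\to0$.

For $s^-\le r\le s$,
$$1-u_s^{a_r^*}\le(1-u_s^{a_s^*})+1\{g_s\le2\omega(s^-,h)\}.$$
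By (8), (9) and (10), it follows that $e=o(h)$. The integral in the second term is at most $hL_T$, so (10) applies to it. The least loss for the partition is thus
$$\frac12\int_0^T(s^+-s)\,\Lambda'(s)\,ds+o(h).$$

Adding $\lceil\varepsilon n\rceil$ equally spaced times to $n$ given ones cannot increase the least loss, and it makes $h\le T/(\varepsilon n)$. For such partitions, $n$ times the last integral is $(T/\varepsilon)$-Lipschitz as a function of $\Lambda'\in L^1$. Also $\int\sqrt{\Lambda'}$ is continuous on $L^1$. We may therefore suppose that $\Lambda'$ is a step function.

The displayed term is then $\frac14\sum_i\Lambda'(t_i)h_i^2+O(n^{-2})$, where $h_i$ are the lengths of the intervals. The Cauchy–Schwarz inequality gives the lower bound. Points with density proportional to $\sqrt{\Lambda'}$ give the upper bound. Let $\varepsilon\to0$. ∎

### D. Times Chosen by the System

For $\delta>0$ put
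$$h_\delta(g)=\delta^{1/2}(\delta+g)^{3/2}.$$
A *coarse step* from an observation time $\tau$ holds $a^*_\tau$ for an $\mathcal F_\tau$-measurable time between $h_\delta(g_\tau)$ and $2h_\delta(g_\tau)$. It is *complete* if it ends by $T$.

(14) **Lemma:** A coarse step from $\tau$ has conditional expected loss at most $C\delta^3\langle X_\tau\rangle^{10}$. Moreover, consider any strategy from a stopping time at which the state is $x$. For $D\ge0$, the sum of $\langle X_\tau\rangle^{10}$ over its complete coarse steps with $g_\tau\ge D\delta$ has conditional expectation at most
$$C\langle x\rangle^{13}\,\delta^{-1}(1+D)^{-1/2}.$$

*Proof:* Write $g=g_\tau$ and $h=h_\delta(g)$. The loss rate is at most $(\omega(\tau,2h)-g)^+$. By (8), the expected loss is at most $C\langle X_\tau\rangle^{10}\min(h^{3/2},h^6/g^9)$. The first entry is at most $C\delta^3$ when $g\le\delta$, and the second is when $g\ge\delta$.

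The function $\psi(v)=1/h_\delta(v+D\delta)$ is convex and decreasing, with integral $2\delta^{-1}(1+D)^{-1/2}$. Since $\sqrt h\le\delta+g$, (8) gives $E[g_t\mid\mathcal F_\tau]\le C\langle X_\tau\rangle(\delta+g)$ for $\tau\le t\le\tau+h$. If $g\ge D\delta$ and the step is complete, Jensen's inequality yields
$$1\le C\langle X_\tau\rangle^{3/2}\,E\Big[\int_\tau^{\tau+h}\psi(g_t)\,dt\,\Big|\,\mathcal F_\tau\Big].$$
Multiply by $\langle X_\tau\rangle^{10}$ and sum over the steps. The Cauchy–Schwarz inequality, (8) and (9) finish the proof. ∎

(15) **PROPOSITION:** From any observation time, with state $x$, there is a self-timed strategy that makes at most $n$ further observations and has conditional expected loss at most $C_0\langle x\rangle^{39}/(n+1)^2$.

*Proof:* Every control has loss at most $C\langle x\rangle$, which covers $n=0$. Let $n\ge1$.

Take coarse steps of length $h_\delta(g)$. By (14), the expected number of observations is at most $C_1\langle x\rangle^{13}/\delta$, and the loss is at most $C\langle x\rangle^{13}\delta^2$. For $\delta>1$ the latter follows from the trivial bound. Fix $\theta>0$ and choose
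$$\delta=C_1\langle x\rangle^{13}/(\theta\lceil n/2\rceil).$$
Observation number $\lceil n/2\rceil$ is then reached with probability at most $\theta$. If it is reached, continue with the strategy for $\lfloor n/2\rfloor$ observations.

By induction, (8) and the Cauchy–Schwarz inequality, the total loss is at most
$$\big(C\theta^{-2}+4C\sqrt\theta\,C_0\big)\langle x\rangle^{39}/(n+1)^2 .$$
Choose $\theta$ with $4C\sqrt\theta\le\frac12$, and then $C_0$ large. ∎

This strategy changes its action at most $n$ times. Hence both $\mathcal R^{\rm self}_n$ and $\mathcal R^{\rm mon}_n$ are $O(n^{-2})$.

## 3. THE EQUIVALENT SCALAR PROBLEM

### A. Following the Sign of a Brownian Motion

Let $B$ be a scalar Brownian motion in any filtration, let $Y=y+\gamma B$ with $\gamma>0$, and let $p>0$ be a price. A *plan* is a self-timed strategy on $[0,R]$ with control $\alpha_s\in[0,1]$. Its cost is

$$\text{(16)}\qquad E\Big[\int_0^R\big(\alpha_sY_s^++(1-\alpha_s)Y_s^-\big)ds+pN\Big].$$

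Without observations, the least cost over a time $h$ is $\ell(y,h)=\int_0^hE(|y|+\gamma B_s)^-ds$. It is attained by trusting the sign of $y$. Put $Q_0=\ell$ and

$$\text{(17)}\qquad Q_{k+1}(y,R)=\min\Big\{\ell(y,R),\ \min_{0\le h\le R}\big[\ell(y,h)+p+EQ_k(y+\gamma B_h,R-h)\big]\Big\}.$$

These functions are jointly continuous in $(y,R,\gamma,p)$, so minimizers can be chosen measurably. By induction, $Q_k$ is the least cost of a plan with $N\le k$, whatever the filtration.

Let $Q$ be the decreasing limit of the $Q_k$. Every plan costs at least $Q$: stop observing after $k$ observations, and let $k\to\infty$. The same plan can be used for all $(y,\gamma,p)$. Hence $Q_k$ and $Q$ are $R$-Lipschitz in $y$, $R^{3/2}$-Lipschitz in $\gamma$, and concave and nondecreasing in $p$. They are even in $y$. We write $Q^p$ when the price matters.

(18) **PROPOSITION:** For $\gamma=p=1$, the limit $\kappa=\lim_{R\to\infty}R^{-1}\int_{\mathbb R}Q(y,R)\,dy$ exists, and $(9\pi/8)^{1/3}\le\kappa<\infty$. In general,

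$$\text{(19)}\qquad R^{-1}\int_{\mathbb R}Q(y,R)\,dy\to\kappa\,p^{2/3}\gamma^{4/3},$$

uniformly for $(\gamma,p)$ in compact subsets of $(0,\infty)^2$.

*Proof:* Take $\gamma=p=1$. Splitting a plan at time $R$ gives
$$Q(y,R+R')\ge Q(y,R)+EQ(y+B_R,R').$$
So $\int Q(y,R)dy$ is nonnegative and superadditive in $R$, and the limit exists.

The proof of (14), with $\delta=1$ and no weights, gives
$$Q(y,R)\le C+CE\int_0^R(1+|y+B_s|)^{-3/2}ds .$$
Its integral over $|y|\le R$ is $O(R)$. For $|y|>R$, use $Q\le\ell$ and the Gaussian tail. Thus $\kappa<\infty$.

For the lower bound, put $e(s)=E|y+B_s|-|y|$. Then $\ell(y,h)=\frac12\int_0^he$. Also $e\le\sqrt{2s/\pi}$ and $0\le e'\le(2\pi s)^{-1/2}$, so $ee'\le1/\pi$. Therefore
$$1+\ell(y,h)\ge1+\frac\pi6e(h)^3\ge(9\pi/8)^{1/3}e(h).$$
Summing over the steps of a plan gives $1+Q(y,R)\ge(9\pi/8)^{1/3}e(R)$. The integral of $e(R)$ over $|y|\le R^{3/4}$ is $R+o(R)$, and the bound follows.

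To obtain (19), measure time in units of $(p/\gamma)^{2/3}$. ∎

### B. Comparison with the System

A *block* is an interval $[t,t+R\delta^2]$. Fix $R$, $D$, $k$, a compact range of positive prices, and a compact set $Z\subset[0,T)\times\mathbb R^m$ that contains no triple tie. Suppose that $(t,X_t)\in Z$ and $y=g_t/\delta\le D$. Take $\gamma=\gamma_t$ in the scalar problem.

Conditionally on $\mathcal F_t$, let $\delta^3\bar{\mathcal R}$ be the expected loss in the block, and let $\bar N$ be the expected number of observations in its interior.

(20) **Lemma:** Uniformly as $\delta\to0$:

a) Every self-timed strategy has $\bar{\mathcal R}+p\bar N\ge Q^p(y,R)-o(1)$.

b) Some self-timed strategy with at most $k$ interior observations has $\bar{\mathcal R}+p\bar N\le Q^p_k(y,R)+o(1)$.

*Proof:* Let $a,b$ be the first two actions at time $t$. By (3)(ii),
$$\hat Y_s:=\delta^{-1}Y^{ab}_{t+\delta^2s}=y+\gamma B_s+e_s ,$$
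where $B$ is the rescaled component of $W$ along $(\zeta_b-\zeta_a)(t,X_t)$. The $\zeta_a$ are bounded and continuous, so (8) gives $E[\sup|e|\mid\mathcal F_t]=o(1)$, uniformly in the control.

On $Z$, the third smallest $G$, if there is one, is at least some $\eta_Z>0$. If $\omega=\omega(t,R\delta^2)\le\eta_Z/2$ and $\delta$ is small, all other actions remain worse than both $a$ and $b$ throughout the block. The loss rate is then at least $\delta(\alpha\hat Y^++(1-\alpha)\hat Y^-)$ with $\alpha=u^b$. Equality holds if only $a$ and $b$ are used.

The opposite event affects these comparisons by at most
$$R\delta^2E\big[(D\delta+\omega)1\{\omega>\eta_Z/2\}\mid\mathcal F_t\big]=O(\delta^4).$$
Replacing $\hat Y$ by $y+\gamma B$ changes (16) by $o(1)$. This proves a).

For b), follow the minimizers in (17), using the observed values of $\hat Y$, and hold whichever of $a,b$ was better at the last observation. The $Q_j$ are $R$-Lipschitz. So each of the at most $k+1$ steps satisfies (17) with an expected error at most $4R\,E[\sup|e|\mid\mathcal F_t]$. ∎

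## 4. DUALITY

### A. The Dual Problem

The constraint $N\le n$ must hold on every path. Its multiplier is therefore a random variable, whose conditional expectation is the current price of an observation. This is the origin of the martingales in (6).

A *cutoff* is a continuous function $\chi(t,x)\in[0,1]$ whose support is a set $Z$ as in (20). By (11), there are cutoffs that increase to $1$ almost everywhere for $dL$.

(21) **PROPOSITION (Weak Duality):** $\liminf n^2\mathcal R^{\rm self}_n\ge\frac4{27}\kappa^3\Gamma^3$, and $\Gamma<\infty$. The lower bound in (7)d) also holds.

*Proof:* Let $\delta=1/n$, and take strategies with $N\le n$ and $\mathcal R(u)\to0$. Let $\lambda$ be a $P^*$-martingale that is bounded above and away from zero. It is continuous, because the filtration is Brownian and $P^*$ is equivalent to $P^0$.

Optional stopping gives
$$\delta E^*\sum_{i=1}^N\lambda_{\tau_i}=\delta E^*[\lambda_TN]\le\lambda_0 .$$
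The variable $\delta\sum\lambda_{\tau_i}$ is bounded. By (10), the inequality holds under $P^u$ up to $o(1)$.

Take blocks starting at $t_j=\theta+jR\delta^2$, where $0\le\theta<R\delta^2$. Replace each $\lambda_{\tau_i}$ by the value of $\lambda$ at the start of its block. Since $\delta N\le1$ and $\lambda$ is bounded and continuous, the expected error is $o(1)$, uniformly in $\theta$. By (20)a),
$$\delta^{-2}\mathcal R(u)+\lambda_0+o(1)\ge\delta E^u\sum_j\chi\,1\{g_{t_j}\le D\delta\}\big(Q^{\lambda_{t_j}}(g_{t_j}/\delta,R)-o(1)\big).$$
Averaging over $\theta$ turns the right side into
$$R^{-1}E^u\int\chi\,1\{y\le D\}\big(Q^{\lambda_t}(y,R)-o(1)\big)\,d\nu_\delta .$$
Pass to the limit by (10) and (12). Then let $\chi\uparrow1$, $D\to\infty$ and $R\to\infty$. By (19) and the definitions of $\nu$ and $K$,
$$\liminf\delta^{-2}\mathcal R(u)\ge\kappa E^*\int_0^T\lambda^{2/3}dK-\lambda_0 .$$

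This extends to every nonnegative martingale, by using the terminal values $(\lambda_T\wedge M)+\varepsilon$. The supremum of the right side is
$$\sup_{s>0}\big(\kappa\Gamma s^{2/3}-s\big)=\tfrac4{27}\kappa^3\Gamma^3 .$$
By (15) it is finite.

In (7)d), nearly optimal strategies have $\mathcal R(u)\to0$ by (15). The same block estimate, with constant price $1$, gives $\liminf(\delta^{-2}\mathcal R(u)+\delta E^uN)\ge\kappa E^*K_T$. ∎

### B. Attaining the Dual Bound

Call a positive process $r$ *simple* if $r$ and $1/r$ are bounded, and if there are fixed times $0=s_0<\dots<s_l=T$ such that on $[s_i,s_{i+1})$ it equals a Borel function of $X_{s_0},\dots,X_{s_i}$. It will be the rate at which the budget is spent per unit of $K$.

(22) **Lemma:** For every $M>0$,
$$\inf_{r\ \rm simple}\Big\{E^*\!\int r^{-2}dK+M\,E^*\Big(\int r\,dK-1\Big)^+\Big\}\le\Gamma^3 .$$

*Proof:* The expression in braces is the maximum of
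$$E^*\int(r^{-2}+\lambda r)\,dK-\lambda_0$$
over martingales with $0\le\lambda_T\le M$. This function is convex in $r$ on a convex set. It is affine and continuous in $\lambda_T$ on a weak-* compact convex set. Under these conditions the infimum and the maximum commute [6].

Fix $\lambda$. The bounded continuous adapted process $(2/(\lambda+\varepsilon))^{1/3}$ is a uniform limit in probability of simple processes with the same bounds, because $X$ generates the filtration. Letting $\varepsilon\to0$, we find that the infimum over $r$ is at most
$$3\cdot2^{-2/3}E^*\int\lambda^{2/3}dK-\lambda_0\le3\cdot2^{-2/3}\Gamma\lambda_0^{2/3}-\lambda_0\le\Gamma^3 .\qquad∎$$

The next strategy uses an auxiliary random grid, independent of $X$ under $P^*$. Expectations and losses include the average over the grid, and (10) remains valid in this sense.

(23) **PROPOSITION:** For simple $r$ and $\varepsilon>0$, there are self-timed strategies indexed by $\delta\to0$ such that
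$$\limsup\delta^{-2}\mathcal R(u)\le\frac{4\kappa^3}{27}E^*\!\int r^{-2}dK+\varepsilon,\qquad\limsup E^u\Big(\delta N-\int r\,dK\Big)^+\le\varepsilon .$$

*Proof:* Put $p_t=(2\kappa/(3r_t))^3$. A fixed number of extra observations, at the times $s_i$, makes $p_t$ known. They are used for nothing else. We shall choose, in this order, a small $\xi>0$, a large $R$, a large $k$, and a cutoff $\chi$ with support $Z$. Put $D=R^{3/4}$ and $\Delta=R\delta^2$.

*The grid.* Group the cells $[j\Delta,(j+1)\Delta)$ into runs of $I=\lceil\delta^{-1/2}\rceil$ consecutive cells, with the phase of the grouping chosen uniformly. Give each run an independent offset $\theta$, uniform on $[0,\Delta)$, and put $t_j=j\Delta+\theta$ for its cells. Call $j$ *regular* if cell $j+1$ belongs to the same run. Then $t_{j+1}-t_j=\Delta$ for regular $j$, and $t_{j+1}-t_j<2\Delta$ always.

For $F\ge0$ as in (12), let
$$S(F)=\delta\sum_{t_j<T}F(t_j,g_{t_j}/\delta).$$
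Condition on the path and the phase. The mean of $S(F)$ is then $R^{-1}\int Fd\nu_\delta$. Different runs contribute independently, so the variance is at most $I\delta\sup F$ times the mean. Since $I\delta\to0$, (12) gives
$$S(F)\to R^{-1}\int F\,d\nu\quad\text{in }L^2(P^*).$$
The part of $S(F)$ due to irregular $j$ has expectation $O(1/I)$.

*The strategy.* Hold $a_0^*$ until $t_0$ and observe. After an observation at a grid time $t_j$, proceed as follows.

1. If $g_{t_j}>D\delta$, hold $a^*_{t_j}$ until the first grid time after $t_j+h_\delta(g_{t_j})$. For large $R$ we have $h_\delta(g_{t_j})\ge R^{9/8}\delta^2\ge2\Delta$, so this is a coarse step.
2. If $g_{t_j}\le D\delta$, $j$ is regular and $(t_j,X_{t_j})\in Z$, use (20)b) with price $p_{t_j}$ until $t_{j+1}$.
3. Otherwise, hold $a^*_{t_j}$ until $t_{j+1}$.

Each step ends with an observation, unless $T$ has been reached.

*Steps of type 1.* By (14), they contribute at most $CD^{-1/2}+o(1)$ to $\delta E^uN$ and to $\delta^{-2}\mathcal R(u)$.

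*Steps of type 2.* Combine (20)b) at price $p$ with (20)a) at prices $(1\pm\xi)p$. This separates the count from the loss:
$$\bar N\le F_1+o(1),\qquad F_1=\frac{Q_k^p-Q^{(1-\xi)p}}{\xi p},$$
$$\bar{\mathcal R}\le F_2+o(1),\qquad F_2=\frac{(1+\xi)Q_k^p-Q^{(1+\xi)p}}{\xi}.$$
Both functions are continuous and nonnegative. Let $k\to\infty$, then $R\to\infty$, then $\xi\to0$. By Dini's theorem and (19), uniformly over the relevant $(\gamma,p)$,
$$R^{-1}\!\int_{\mathbb R}F_1\,dy\to\tfrac23\kappa p^{-1/3}\gamma^{4/3}=r\gamma^{4/3},\qquad R^{-1}\!\int_{\mathbb R}F_2\,dy\to\tfrac13\kappa p^{2/3}\gamma^{4/3}=\tfrac{4\kappa^3}{27}r^{-2}\gamma^{4/3}.$$

The sums of $\delta F_i$ over the steps of type 2 are at most $S(F_i1\{y\le D\})$. The actual count in each step is at most $k$, and the expected number of steps is $O(1/\delta)$. So $\delta$ times the sum of the centered counts is a martingale sum with variance $O(\delta)$. The $o(1)$ terms also vanish after summation.

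*The remaining terms.* The observations that close steps of types 2 and 3 add at most $S(1\{y\le D\})$ to $\delta N$. This converges to $2R^{-1/4}\int\gamma^{-2}dL$.

A step of type 3 loses at most $CR^{3/2}\delta^3\langle X_{t_j}\rangle$, by (8). Such steps are either irregular or counted in $S((1-\chi)\langle X\rangle1\{y\le D\})$. For fixed $R$, the limit of this last sum tends to zero in mean as $\chi\uparrow1$.

All the sums $S$ above, and the densities $dP^u/dP^*$, are bounded in $L^2(P^*)$. Hence $\mathcal R(u)=O(\delta^2)$, and (10) allows the limits to be computed under $P^*$. With the parameters chosen in the stated order, the errors total less than $\varepsilon$. ∎

(24) **THEOREM (Strong Duality):** Parts b) and d) of (7) hold.

*Proof:* The lower bounds are in (21). For d), apply (23) with $r=2\kappa/3$, and fix a grid that is at least as good as the average.

For b), fix $\varepsilon\in(0,\frac14)$, $M>0$ and $\varepsilon'>0$. Choose $r$ for which the expression in (22) is at most $\Gamma^3+\varepsilon$. Run the strategy of (23), with tolerance $\varepsilon'$ and $\delta=(1+3\varepsilon)/n$.

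If observation number $\lceil(1+\varepsilon)/\delta\rceil$ is reached, switch to the strategy of (15). For large $n$, at least $\varepsilon n$ observations remain for it. The combined strategy has $N\le n$ on every path.

By Markov's inequality, (10) and (23), the upper limit of the probability of switching is at most
$$\theta=\big(\varepsilon'+(\Gamma^3+\varepsilon)/M\big)/\varepsilon .$$
The expected loss before the switch is at most that of the uninterrupted strategy. By (15), (8) and the Cauchy–Schwarz inequality,
$$\limsup n^2\mathcal R(u)\le(1+3\varepsilon)^2\Big[\frac{4\kappa^3}{27}(\Gamma^3+\varepsilon)+\varepsilon'\Big]+C\varepsilon^{-2}\sqrt\theta .$$
Again fix a grid that is at least as good as the average. Let $\varepsilon'\to0$ and $M\to\infty$, and then $\varepsilon\to0$. ∎

(25) **PROPOSITION:** Part c) of (7) holds.

*Proof:* Consider (16) for monitored controls, first with $\gamma=p=1$. Let
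$$y_0=(3/2)^{1/3},\qquad\kappa_0=y_0^2/2=(9/32)^{1/3}.$$
Put $w(y)=y_0^2v-v^3/3$, where $v=\min(y^+,y_0)$. Then $0\le w\le1$. Let $\Psi=\alpha w(Y)+(1-\alpha)w(-Y)$. Between jumps of $\alpha$, up to a martingale,
$$d\Psi=\kappa_0\,dL^0(Y)-\big(\alpha Y^++(1-\alpha)Y^-\big)1\{|Y|<y_0\}\,ds .$$
A jump lowers $\Psi$ by at most $1$. So every monitored control costs at least $\kappa_0EL^0_R-1$.

Now start with the correct sign, and switch whenever $Y$ reaches distance $y_0$ on the wrong side. Then $\Psi_0=0$, each jump lowers $\Psi$ by exactly $1$, and no loss occurs where $|Y|>y_0$. This rule costs at most $\kappa_0EL^0_R$.

After scaling, the upper and lower bounds for general $(\gamma,p)$ are
$$\overline Q=\kappa_0(p/\gamma)^{2/3}\big(E|y+\gamma B_R|-|y|\big),\qquad \underline Q=(\overline Q-p)^+ .$$
Both satisfy (19) with $\kappa_0$ in place of $\kappa$. Stopping the rule after $k$ switches adds at most $\varepsilon_k=O(k^{-1/2})$ to its cost, by the Markov and Cauchy–Schwarz inequalities. This is uniform for fixed $R$, $|y|\le D$ and $(\gamma,p)$ in a compact set.

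Lemma (20) therefore holds for monitored strategies, with $\underline Q$ in place of $Q$ and $\overline Q+\varepsilon_k$ in place of $Q_k$. In its part b), apply the switching rule to $y+\gamma B$, which the controller computes from the path and its own past actions.

The proofs of (21), (23) and (24) now apply with these functions, the term $\varepsilon_k$ being needed only for $|y|\le D$. Jump times are stopping times, and each of the other observations in the construction causes at most one jump. The limit is $\frac4{27}\kappa_0^3\Gamma^3=\Gamma^3/24$. ∎

This completes the proof of (7).

### C. Special Cases

(26) **Application to linear control problems:** Consider
$$dX=(AX+Bv)\,dt+\sigma\,dW,\qquad J=E\Big[\int_0^T\big(f(X)+c(v)\big)dt+q(X_T)\Big].$$
Assume that

- $v$ lies in a polytope $U$, the set $BU$ is not a point, and $c$ is convex and piecewise linear;
- the range of $B$ lies in the range of $\sigma$, and $(A,\sigma)$ is controllable;
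- $f$ and $q$ are convex and $C^2$ with bounded Hessians, and $q$ is strongly convex.

*Then (3) holds, $\Lambda$ is absolutely continuous, and all four leading constants in (7) are positive.*

*Proof:* We may take $\sigma$ of full column rank. Write $B=\sigma B'$, use $B'v$ as the control, and charge it the least cost of a preimage. This reduces us to $B=\sigma$.

Let $(\beta_a,c_a)$ be the vertices of the epigraph of $c$ over $U$. Every point $(v,c(v))$ is a convex combination of them, and no combination lies below the graph. So the problem has the same values as (1). Put $H(z)=\min_a(c_a+\beta_a\cdot z)$.

*Regularity.* Let $P_s$ and $\mathcal L$ be the semigroup and generator of $X$ under $P^0$. The transition laws are nondegenerate Gaussian. For $0<s\le T$ there is a scalar function $k_s$ with
$$\int_0^sk_s(r)e^{\pm rA}dr=\mathrm{Id},\qquad\int_0^sk_s^2\le C/s .$$
Indeed, the entries of $e^{\pm rA}$ solve one linear differential equation with constant coefficients. After rescaling $[0,s]$ to $[0,1]$, these coefficients stay bounded. By compactness, all solutions satisfy $|y(0)|^2\le(C/s)\int_0^s|y|^2$. The Riesz representation theorem gives $k_s$.

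Gaussian integration by parts now yields
$$S_s\psi(x):=\sigma^T\nabla P_s\psi(x)=E^0_x\Big[\psi(X_s)\int_0^sk_s\,dW^0\Big],\qquad|P_s(\sigma^T\nabla\psi)|\le Cs^{-1/2}\sup|\psi| .$$
Thus $S_s$ has norm at most $Cs^{-1/2}$, both for $\sup|\psi|/\langle x\rangle$ and for the Lipschitz seminorm. Put $V_0(t)=P_{T-t}q+\int_0^{T-t}P_sf\,ds$. Picard iteration solves
$$z(t)=\sigma^T\nabla V_0(t)+\int_0^{T-t}S_sH(z(t+s))\,ds$$
with $z$ continuous and uniformly Lipschitz in $x$. For $s>0$, the integrand has an $x$-gradient that is continuous in $(t,x)$ and bounded by $Cs^{-1/2}$. So $\nabla z$ is bounded and continuous. Define
$$V(t)=V_0(t)+\int_0^{T-t}P_sH(z(t+s))\,ds,$$
so that $z=\sigma^T\nabla V$.

Now mollify $H$, $f$ and $q$. The same iteration bounds all higher $x$-derivatives, and the resulting $V$ is a classical solution of
$$(\partial_t+\mathcal L)V+f+H(z)=0 .$$
Differentiating gives
$$(\partial_t+\mathcal L)z=-\sigma^T\big(A^T\nabla V+\nabla f+\nabla[H(z)]\big).$$
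The right side is bounded by $C\langle x\rangle$, uniformly in the mollification. By the integral equations, $V$, $z$ and $\nabla z$ converge pointwise, with uniform growth bounds, as the mollification is removed. Passing to the limit in Itô's formula proves (i) and (ii), with $\zeta_a=(\nabla z\,\sigma)^T\beta_a$.

*Strong convexity.* Keep the mollified data for this step. By verification, $V$ is the value of the linear problem whose control cost is conjugate to $H$. Averaging controls shows that $V(t,\cdot)$ is convex. Using one control from nearby starting points shows that it is semiconcave. So $\Theta=\nabla^2V$ satisfies $0\le\Theta\le C$.

Put $v=\nabla H(z)$, which is uniformly bounded, and $M=-\sigma\nabla^2H(z)\sigma^T\ge0$. With $\mathcal G=\partial_t+\mathcal L+\sigma v\cdot\nabla$, two differentiations of the equation give
$$\mathcal G\Theta=-A^T\Theta-\Theta A-\nabla^2f+\Theta M\Theta .$$
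Since $\log\det$ is concave, for $\varepsilon>0$,
$$\mathcal G\log\det(\Theta+\varepsilon)\le\operatorname{tr}\big[(\Theta+\varepsilon)^{-1}\mathcal G\Theta\big]\le C+\operatorname{tr}(M\Theta).$$

Now $0\le\operatorname{tr}(M\Theta)=-\operatorname{div}(\sigma v)$. By the bound on $P_s(\sigma^T\nabla\psi)$, the time integral of this function along $X$ has $P^0$-mean at most $C$, from every starting point. By the Markov property, its second moment is at most $2C^2$. By Girsanov's theorem and the Cauchy–Schwarz inequality, its mean under the feedback $v$ is also uniformly bounded.

Itô's formula and the strong convexity of $q$ then give $\log\det(\Theta+\varepsilon)\ge-C$. Together with $\Theta\le C$, this yields $\Theta\ge1/C$, uniformly in the mollification.

*Transversality.* For the original data we obtain $e\cdot(\nabla z\,\sigma)e\ge|e|^2/C$ for all $e$. So the linear map $\beta_a\mapsto\zeta_a$ has a uniformly bounded inverse. The $\beta_a$ are distinct, and (iii) follows for pairs and for noncollinear triples.

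If $\beta_b=\theta\beta_a+(1-\theta)\beta_{a'}$ with $0<\theta<1$, then
$$\theta G_a+(1-\theta)G_{a'}-G_b=\theta c_a+(1-\theta)c_{a'}-c_b .$$
This is a positive constant, because $(\beta_b,c_b)$ is a vertex. So for small $\eta$ these three actions never all have $G\le\eta$.

*The measure $d\Lambda$.* For small $\varepsilon$, locally uniformly in $t\in(0,T]$,
$$\varepsilon/C\le P^0(g_t\le\varepsilon)\le C\varepsilon .$$
The upper bound holds because $Y^{ab}$ has derivative at least $1/C$ in the direction $\sigma(\beta_b-\beta_a)$, and $X_t$ is nondegenerate Gaussian.

For the lower bound, strong convexity makes $z(t,\cdot)$ onto. So there are two balls of equal radius on which two different actions are optimal. Every segment joining corresponding points of these balls contains a tie. Since $g$ is Lipschitz in $x$, the bound follows from Fubini's theorem.

By (12), the measure $E^0[\gamma^{-2}dL]$ on $[0,T]$ is therefore nonzero and absolutely continuous. It has the same null sets as $d\Lambda$, because $P^0$ and $P^*$ are equivalent. Hence $\int\sqrt{\Lambda'}>0$ and $\Gamma\ge E^*K_T>0$. ∎

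This covers, for example, a double integrator with bounded thrust, noise in the acceleration, positive definite quadratic state costs, and a fuel cost.

(27) **Application to nonlinear problems:** In (1), let $\sigma$ be invertible and $b=0$; a common drift may be included in the $\beta_a$. Let $f,q,c_a,\beta_a$ be bounded, with bounded continuous derivatives of orders one and two. *Then (3)(i) and (ii) hold. If (iii) also holds, then $\Lambda$ is absolutely continuous and all of (7) applies.*

*Proof:* Repeat the regularity step of (26) with $A=0$ and $H(x,z)=\min_a(c_a(x)+\beta_a(x)\cdot z)$. That step does not use convexity. The iteration first bounds $z$, and then its Lipschitz constant.

Under (iii), the relevant differences $Y^{ab}$ have continuous nonvanishing $x$-gradients at ties. The implicit function theorem gives
$$P^0(g_t\le\varepsilon,\ |X_t|\le M)\le C_M\,\varepsilon,$$
locally uniformly in $t>0$. By (12), the part of $d\Lambda$ coming from $|X_t|<M$ is absolutely continuous. Let $M\to\infty$. ∎

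## REFERENCES

[1] R. F. Anderson and A. Friedman: "Optimal Inspections in a Stochastic Control Problem with Costly Observations", Mathematics of Operations Research, Vol. 2, 1977.

[2] K. J. Åström and B. Bernhardsson: "Comparison of Riemann and Lebesgue Sampling for First Order Stochastic Systems", Proc. 41st IEEE Conference on Decision and Control, 2002.

[3] E. Bayraktar and R. Kravitz: "Quickest Detection with Discretely Controlled Observations", arXiv:1212.4717.

[4] J. Cai, M. Rosenbaum and P. Tankov: "Asymptotic Lower Bounds for Optimal Tracking: A Linear Programming Approach", Annals of Applied Probability, Vol. 27, 2017.

[5] A. Dixit: "Analytical Approximations in Models of Hysteresis", Review of Economic Studies, Vol. 58, 1991.

[6] K. Fan: "Minimax Theorems", Proc. National Academy of Sciences, Vol. 39, 1953.

[7] W. P. M. H. Heemels, K. H. Johansson and P. Tabuada: "An Introduction to Event-Triggered and Self-Triggered Control", Proc. 51st IEEE Conference on Decision and Control, 2012.

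[8] E. R. Jakobsen, A. Picarelli and C. Reisinger: "Improved Order 1/4 Convergence for Piecewise Constant Policy Approximation of Stochastic Control Problems", Electronic Communications in Probability, Vol. 24, 2019.

[9] N. V. Krylov: "Approximating Value Functions for Controlled Degenerate Diffusion Processes by Using Piece-Wise Constant Policies", Electronic Journal of Probability, Vol. 4, 1999.

[10] L. Meier, J. Peschon and R. Dressler: "Optimal Control of Measurement Subsystems", IEEE Transactions on Automatic Control, Vol. 12, 1967.

[11] A. Neuenkirch, M. Szölgyenyi and L. Szpruch: "An Adaptive Euler–Maruyama Scheme for Stochastic Differential Equations with Discontinuous Drift and Its Convergence Analysis", SIAM J. Numerical Analysis, Vol. 57, 2019.

[12] C. Reisinger and J. Tam: "Markov Decision Processes with Observation Costs: Framework and Computation with a Penalty Scheme", Mathematics of Operations Research, 2025.

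[13] D. Revuz and M. Yor: *Continuous Martingales and Brownian Motion*, 3rd edition, Springer, 1999.

[14] R. Van Slyke and R. Wets: "Programming under Uncertainty and Stochastic Optimal Control", Boeing document D1-82-0429, 1965.

[15] L. Yaroslavtseva: "An Adaptive Strong Order 1 Method for SDEs with Discontinuous Drift Coefficient", J. Math. Analysis and Applications, Vol. 513, 2022.

[16] T. Zhong: "The Optimal Cost of Holding Actions Fixed in Jump Control", arXiv:2605.24878, 2026.
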